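# The measurement cost of optimal convex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traonmilin, Gribonval and Vaiter call a convex regularizer optimal for a low-dimensional model when it maximizes a compliance measure, built from the volume of descent cones or from the restricted isometry property (RIP). We show that such optimality can force the use of far more noiseless Gaussian measurements than convex recovery requires. Optimality is taken over all coercive continuous convex functions on $\mathbb R^n$. For a family of sparsity in levels models, every exact maximizer of the necessary or of the sufficient RIP compliance needs at least $n/16$ measurements, whereas $O(\sqrt n\log n)$ suffice for the $\ell^1$-norm. For a model with two levels, every regularizer whose descent cones have nearly minimal volume needs $\Omega(\sqrt n)$ measurements, whereas $O(\log n)$ suffice. This answers a question of these authors, through a trade-off that is sharp up to a logarithmic factor. For specially constructed unions of lines, the gap reaches $n-1$ against $2$ for the volume, and $n-2$ against $O(\log n)$ for the sharp RIP compliance.

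**Keywords:** inverse problems, convex regularization, compliance measures, sparsity in levels, Gaussian measurements.

## 1 Introduction

Let $\Sigma\subset\mathbb R^n$ be a union of low-dimensional subspaces. An unknown $x_0\in\Sigma$ is observed through $m$ linear measurements $y=Mx_0$ and estimated by

$$x^*\in\arg\min_{Mx=y}R(x).\tag{1}$$

The regularizer $R$ belongs to the set $\mathcal C$ of coercive continuous convex functions on $\mathbb R^n$.

Traonmilin, Gribonval and Vaiter [1] proposed to select $R$ by maximizing a *compliance measure*, a score that depends on $\Sigma$ and $R$ but not on $M$. Some of their scores reward descent cones of small volume, and others reward a permissive RIP condition. For two RIP-based scores, they proved that the $\ell^1$-norm is optimal for sparse vectors and that the nuclear norm is optimal for symmetric low-rank matrices. They also computed optimal weights for sparsity in two levels.

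The purpose of a good regularizer is to save measurements. A larger RIP compliance lowers the number of measurements that RIP arguments certify, and [1, Section 3.4] recommends RIP-optimal regularizers for general models on this ground. The volume is the probability that (1) fails for a random kernel of dimension one. The last remark of [1, Section 2.3] asks whether a minimizer of the volume can fail to be optimal for larger kernels. Both points lead to the question studied here: **how many Gaussian measurements does an optimal convex regularizer need, compared with other convex regularizers for the same model?**

### 1.1 Related works

**Optimal regularizers.** Compliance measures originate in [2], where volumes are optimized among weighted $\ell^1$-norms in dimension three. The general theory is in [1]. Related notions of optimality have been developed for data distributions [3] and for iterative algorithms [4]. We know of no earlier lower bound separating the maximizers of a compliance measure from other convex regularizers. The lower bounds of [5, 6] are of a different kind, since they concern combinations of prescribed norms.

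**Sparsity in levels.** Bastounis and Hansen [7] showed that RIP conditions for the unweighted $\ell^1$-norm must depend on the number $L$ of levels and on the ratios of the sparsities $k_i$. With weights $1/\sqrt{k_i}$, the constant $1/\sqrt{L+2}$ is sufficient [8]. This is improved to $1/\sqrt3$ for $L=2$ in [1]. Li and Adcock [9] observed that RIP-based measurement bounds carry extra factors of $L$.

**Weighted $\ell^1$-norms and random measurements.** The number of Gaussian measurements is governed by the geometry of descent cones [10, 11]. Weights have been tuned accordingly in [12, 13]. Díaz, Junca, Rincón and Velasco [13] observed numerically that weights tuned for the expected statistical dimension can lose to equal weights in some regimes. This is the closest earlier evidence for the phenomenon of Section 4. We use the product structure of weighted descent cones [13, Lemma 3.3], and a face-by-face computation in the tradition of [14].

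### 1.2 Contributions

- In **Section 2** we show that, for sparsity in levels, every $R\in\mathcal C$ has a descent cone at least as large as that of a weighted $\ell^1$-seminorm.
- In **Section 3** we maximize two RIP compliances over $\mathcal C$, assuming that the levels are large enough and, for the necessary compliance, that $L=2r^2+1$ for an integer $r$. Every maximizer needs $\Omega(L\max_i k_i)$ measurements. This can be quadratic in the total sparsity.
- In **Section 4** we prove, for suitable two-level models, a trade-off between the failure probability at a given number of measurements and the number at which recovery starts to work. It answers the question of [1] stated above.
- In **Section 5** we construct finite unions of lines for which even approximate optimality forces the use of almost $n$ measurements.

| Criterion | Model | Cost of every optimal regularizer | Cost of another norm | Result |
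|---|---|---|---|---|
| Necessary or sufficient RIP | many levels | $\ge n/16$ | $O(\sqrt n\log n)$ | Cor. 3.2 |
| Volume | two levels | $\Omega(\sqrt n)$ | $O(\log n)$ | Th. 4.2 |
| Failure probability at $m$ measurements, $3\le m<n$ | lines | $\ge m$ | $\le 2$ | Th. 5.1 |
| Sharp RIP | lines | $\ge n-2$ | $O(\log n)$ | Th. 5.2 |

*Table 1. Each row refers to a particular model in $\mathbb R^n$. The last three rows also cover approximately optimal regularizers.*

### 1.3 Notations

We write $G_m$ for an $m\times n$ matrix with independent standard Gaussian entries. The entries of a vector $z$ are $z(j)$, and $z_S$ is its restriction to an index set $S$. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ positive constants depending only on $n$. Their values may change from line to line.

## 2 Compliance measures and measurement cost

We recall the measures of [1], define the cost of a regularizer, and relate this cost to a vector of weights.

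### 2.1 Descent cones and failure probabilities

The symmetrized descent cones of $R$ are

$$\mathcal T_R(x)=\{tz:\ t\in\mathbb R,\ R(x+z)\le R(x)\},\qquad \mathcal T_R(\Sigma)=\bigcup_{x\in\Sigma}\mathcal T_R(x).$$

The vector $x_0$ is the unique solution of (1) exactly when $\ker M\cap\mathcal T_R(x_0)=\{0\}$. The uniform and non-uniform failure probabilities are

$$p_m^U(R)=\mathbb P\big(\ker G_m\cap\mathcal T_R(\Sigma)\ne\{0\}\big),\qquad p_m^{NU}(R)=\sup_{x\in\Sigma}\mathbb P\big(\ker G_m\cap\mathcal T_R(x)\ne\{0\}\big).$$

Both are non-increasing in $m$. The volume compliances of [1] are $A^U_\Sigma=1-p^U_{n-1}$ and $A^{NU}_\Sigma=1-p^{NU}_{n-1}$. For general $m$, the quantity $p^U_m(R)$ is denoted $V_{n-m}(\mathcal T_R(\Sigma))$ there, and $p_m^{NU}$ is the criterion based on the kinematic formula.

**Definition 2.1 (Cost and regret).** For $\bullet\in\{U,NU\}$, the **cost** of $R$ and its **regret** at $m$ measurements are

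$$\mathsf m^\bullet(R)=\min\{m\ge1:\ p_m^\bullet(R)\le 1/2\},\qquad \Delta^\bullet_m(R)=\log\frac{p_m^\bullet(R)}{\inf_{\mathcal C}p_m^\bullet}.$$

We only use the regret when the infimum is positive. Since $\mathsf m^{NU}\le\mathsf m^U$, we state lower bounds for $\mathsf m^{NU}$ and upper bounds for $\mathsf m^U$.

### 2.2 Compliance measures based on the RIP

Let $\delta_\Sigma(M)$ be the supremum of $|\|Mu\|_2^2-1|$ over unit vectors $u\in\Sigma-\Sigma$. The sharp RIP compliance is

$$\delta^{\rm sharp}_\Sigma(R)=\inf\{\delta_\Sigma(M):\ \ker M\cap\mathcal T_R(\Sigma)\neq\{0\}\}.$$

For the necessary and sufficient compliances, we use the expressions of [1, Section 3]:

$$\delta^{\rm nec}_\Sigma(R)=\frac1{1+2B_\Sigma(R)},\qquad B_\Sigma(R)=\sup_{z\in\mathcal T_R(\Sigma)\setminus\{0\}}\frac{\|z-P_{\Sigma-\Sigma}(z)\|_2^2}{\|P_{\Sigma-\Sigma}(z)\|_2^2},$$

$$\delta^{\rm suff}_\Sigma(R)=\frac1{\sqrt{1+D_\Sigma(R)}},\qquad D_\Sigma(R)=\sup_{z\in\mathcal T_R(\Sigma)\setminus\{0\}}\frac{\|z-P_\Sigma(z)\|_\Sigma^2}{\|P_\Sigma(z)\|_2^2}.$$

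Here $P_E(z)$ is a nearest point to $z$ in $E$, and $\|\cdot\|_\Sigma$ is the gauge of the convex hull of the unit vectors of $\Sigma$.

### 2.3 Sparsity in levels and reduction to weights

In this subsection and in Sections 3 and 4, we write $z=(z_1,\dots,z_L)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_L}$. The model $\Sigma$ consists of the vectors for which each $z_i$ is $k_i$-sparse, where $1\le k_i<n_i$. We set $K=\sum_ik_i$ and $\|z\|_w=\sum_iw_i\|z_i\|_1$. For a probability vector $\nu\in[0,1]^L$, define

$$w^\nu_i=\sqrt{\nu_i/k_i},\qquad R_\nu=\|\cdot\|_{w^\nu}.$$

The choice $\nu_i=k_i/K$ gives a multiple of the $\ell^1$-norm.

**Lemma 2.2 (Profile of a convex regularizer).** *Let $R\in\mathcal C$. There are $x\in\Sigma$, a set $S=\bigcup_iS_i$ with $k_i$ indices in level $i$, and a unit vector $\gamma$ supported in $S$, such that*

$$\mathcal T_R(x)\supseteq\{z:\ \|z_{S^c}\|_w<\langle\gamma,z\rangle\},\qquad\text{where } w_i=\min_{j\in S_i}|\gamma(j)|.\tag{2}$$

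*Proof.* See Appendix A.2.

We call the probability vector $\nu_i=\|\gamma_i\|_2^2$ a **profile** of $R$. Since $w\le w^\nu$, inclusion (2) also holds with $w^\nu$ in place of $w$.

**Lemma 2.3 (The profile controls the cost).** *If $\nu$ is a profile of $R\in\mathcal C$, then for every level $i$,*

$$\mathsf m^{NU}(R)\ge\tfrac16\min(k_i/\nu_i,\ n_i-k_i).$$

*For every probability vector $\nu$ with positive entries, $\mathsf m^U(R_\nu)\le C\max_i(k_i/\nu_i)\log n$. In particular, $\mathsf m^U(\|\cdot\|_1)\le CK\log n$.*

*Proof.* See Appendix A.2.

## 3 The cost of RIP-based compliance for sparsity in levels

The next theorem shows that RIP optimality forces the uniform profile $\nu_i=1/L$, whatever the sparsities are. By Lemma 2.3, this is expensive for a level that holds much of the support.

**Theorem 3.1 (Cost of the maximizers of $\delta^{\rm suff}_\Sigma$ and $\delta^{\rm nec}_\Sigma$).** *Assume $L\ge2$ and $n_i\ge(L+1)k_i$ for all $i$. Let $R^\star(z)=\sum_i\|z_i\|_1/\sqrt{k_i}$.*

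1. *We have $\max_{\mathcal C}\delta^{\rm suff}_\Sigma=\delta^{\rm suff}_\Sigma(R^\star)=1/\sqrt{L+1}$.*
2. *If $L=2r^2+1$ for an integer $r\ge1$, then $\max_{\mathcal C}\delta^{\rm nec}_\Sigma=\delta^{\rm nec}_\Sigma(R^\star)=1/(r+1)$.*

*In both cases, every maximizer $R\in\mathcal C$ satisfies $\mathsf m^{NU}(R)\ge\frac16L\max_ik_i$.*

*Proof.* Lemma A.4 gives $D_\Sigma(R^\star)\le L$ and, in case 2, $B_\Sigma(R^\star)\le r/2$.

Let $R\in\mathcal C$, with $S,\gamma,w,\nu$ as in Lemma 2.2, and let $i$ minimize $\nu_i$. Fix an integer $1\le u\le L-1$ and a number $\theta>\nu_i/(1-\nu_i)$. We build a test vector $z$.

- In level $i$, it has $(2+u)k_i$ entries of modulus one, and its other entries vanish. Its support contains $S_i$, where its signs agree with those of $\gamma$.
- In each level $l\ne i$, it equals $a\gamma_l/\sqrt{1-\nu_i}$, with $a=u\sqrt{\theta k_i}$.

Since $k_iw_i\le\sqrt{k_i\nu_i}$,

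$$\langle\gamma,z\rangle\ge k_iw_i+a\sqrt{1-\nu_i}>(1+u)k_iw_i=\|z_{S^c}\|_w .$$

Hence $z\in\mathcal T_R(\Sigma)$. We also have $\|v\|_\Sigma\ge\|v_i\|_1/\sqrt{k_i}$ for all $v$, because the right side is at most one on unit vectors of $\Sigma$. Evaluating $B_\Sigma$ and $D_\Sigma$ at $z$ and letting $\theta$ decrease to $\theta_0=\nu_i/(1-\nu_i)$ gives

$$B_\Sigma(R)\ge\frac{u}{2+\theta_0u^2},\qquad D_\Sigma(R)\ge\frac{(1+u)^2}{1+\theta_0u^2}.$$

Now $\theta_0\le1/(L-1)$, with equality only if $\nu$ is uniform. The choice $u=L-1$ gives $D_\Sigma(R)\ge L$. In case 2, the choice $u=2r$ gives $B_\Sigma(R)\ge r/2$. Both inequalities are strict unless $\nu$ is uniform. Thus $R^\star$ is a maximizer and every maximizer has the uniform profile. Lemma 2.3 concludes the proof. ∎

**Corollary 3.2 (A quadratic gap).** *Let $L=2r^2+1$ with $r\ge1$ an integer. Take $k_1=L-1$, $k_2=\dots=k_L=1$ and $n_i=(L+1)k_i$. Every maximizer $R$ of $\delta^{\rm nec}_\Sigma$ or of $\delta^{\rm suff}_\Sigma$ over $\mathcal C$ satisfies*

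$$\mathsf m^{NU}(R)\ge\frac n{16}\ge\frac{K^2}{32},\qquad\text{whereas}\qquad \mathsf m^U(\|\cdot\|_1)\le CK\log n=O(\sqrt n\log n).$$

*Proof.* We have $K=2(L-1)$ and $n=2(L^2-1)$. For $L\ge3$, $L(L-1)/6\ge n/16$. ∎

By Lemma 2.3, $\mathsf m^U(R^\star)\le CL\max_ik_i\log n\le CK^2\log n$. The lower bound of Theorem 3.1 is therefore sharp up to a logarithmic factor, and the exponent two cannot be increased under its assumptions.

## 4 The optimal regularizer depends on the number of measurements

We first identify the weights favored by the volume. Their profile follows the dimensions of the levels rather than their sparsities.

**Proposition 4.1 (Nearly optimal weights for the volume).** *For every sparsity in levels model, the norm with weights $w_i=\sqrt{(n_i-k_i)/k_i}$ has regrets $\Delta^{NU}_{n-1}\le eK$ and $\Delta^U_{n-1}\le eK+K\log(2n)$.*

*Proof.* See Appendix A.4.

These weights nearly ignore a small level. The following theorem shows that every regularizer with small regret must do the same, and not only for $m=n-1$.

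**Theorem 4.2 (Trade-off between regret and cost).** *Let $k\ge1$ and $k\max(4,\log^2n)\le m<n$. Consider two levels with $k_1=k_2=k$, $n_1=\lfloor\sqrt{km}\rfloor$ and $n_2=n-n_1$. For every $R\in\mathcal C$ and $\bullet\in\{U,NU\}$,*

$$\mathsf m^{NU}(R)\,\big(\Delta_m^\bullet(R)+\sqrt{km}\big)\ \ge\ c\,km.\tag{3}$$

*Proof.* See Appendix A.4.

So a regularizer whose failure probability at $m$ measurements is within a factor $e^{\sqrt{km}}$ of the infimum has cost $\Omega(\sqrt{km})$. The cost of the $\ell^1$-norm is $O(k\log n)$.

Take $k=1$, $m=n-1$ and $n$ large. With $m_0=\lceil C\log n\rceil$ measurements, the $\ell^1$-norm fails with probability at most $1/2$. Every regularizer of nearly minimal volume fails with probability larger than $1/2$, so none of them minimizes $V_{n-m_0}$. This answers the question of [1, Section 2.3].

That question assumes the existence of a maximizer in a prescribed family. Our proof compares $R$ with a single norm $R_\nu$ for which $\nu_1,\nu_2\ge1/n$. It therefore also applies within the compact family of all such norms, where $A^U_\Sigma$ has a maximizer by continuity.

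Inequality (3) is sharp up to a logarithmic factor, for regrets between $\sqrt{km}$ and $m/2$.

**Proposition 4.3 (A matching upper bound).** *Consider any sparsity in levels model. Let $K\le m<n$ and $0<t\le m/2$. Some weighted $\ell^1$-norm $R$ satisfies*

$$\Delta_m^{NU}(R)\le t,\qquad\Delta_m^U(R)\le t+K\log(2n),\qquad\mathsf m^U(R)\le C\,\frac{Km}{t}\log n .$$

*Proof.* See Appendix A.4.

## 5 Beyond sparsity in levels: how large can the cost be?

For general models, the square root in Theorem 4.2 disappears. In the next example, one model works for all $m$ at once.

**Theorem 5.1 (Optimality at $m$ measurements forces failure at $m-1$).** *Let $n\ge4$ and $0<\varepsilon<1/2$. There is a union $\Sigma$ of $(n-1)^2+1$ lines spanning $\mathbb R^n$ with the following properties.*

1. *Some norm $R_0$ has $p_2^U(R_0)\le\varepsilon$.*
2. *For each $3\le m\le n-1$, we have $\inf_{\mathcal C}p^{NU}_m>0$. Every $R\in\mathcal C$ with $\Delta^U_m(R)\le\log(1/\varepsilon)$ or $\Delta^{NU}_m(R)\le\log(1/\varepsilon)$ satisfies $p^{NU}_{m-1}(R)\ge1-\varepsilon$.*

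*Proof.* See Appendix A.5.

In particular, two measurements suffice for convex recovery of this model, while every regularizer of nearly minimal volume needs at least $n-1$.

The measures of Section 3 are only bounds on $\delta^{\rm sharp}_\Sigma$, so one could hope that the sharp measure behaves better. For general models it does not, even when few measurements suffice for the RIP itself.

**Theorem 5.2 (Cost of approximate maximizers of $\delta_\Sigma^{\rm sharp}$).** *Let $n\ge4$ and $0<\varepsilon<1/2$. There is a finite union $\Sigma$ of lines spanning $\mathbb R^n$ with the following properties.*

1. *Some norm $R_0$ has $\mathsf m^U(R_0)\le C\log n$. For $m\ge C\log n$, we also have $\delta_\Sigma(G_m/\sqrt m)\le1/2$ with probability at least $1/2$.*
2. *We have $\sup_{\mathcal C}\delta^{\rm sharp}_\Sigma\ge10^{-4}/n$. Every $R\in\mathcal C$ with $\delta^{\rm sharp}_\Sigma(R)\ge\varepsilon\sup_{\mathcal C}\delta^{\rm sharp}_\Sigma$ satisfies $p^{NU}_{n-3}(R)\ge1-\varepsilon$.*

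*Proof.* See Appendix A.5.

The two constructions share a mechanism. The model consists of one isolated line and of tight clusters of lines. Optimality forces the regularizer to be much larger on the isolated line than on the clusters. The descent cone on the isolated line then fills almost all of a large subspace.

## 6 Discussion and future work

Our results contradict no theorem of [1]. They show that volume and RIP optimality cannot in general be upgraded to optimality in the number of Gaussian measurements, even up to logarithmic factors. Among the specific criteria listed in [1], only the statistical dimension escapes our examples, as expected from its link with the phase transition [11].

The examples have limitations. They concern noiseless Gaussian measurements and say nothing about plain sparse or low-rank models. Those of Section 5 use nearly parallel lines.

Theorem 3.1 concerns exact maximizers, and a small loss of compliance removes the gap. For $\nu_i=\frac12(1/L+k_i/K)$, Lemma 2.3 gives $\mathsf m^U(R_\nu)\le CK\log n$, while Lemma A.4 gives $\delta_\Sigma^{\rm suff}(R_\nu)\ge1/\sqrt{2L+1}$. Theorem 5.2 shows that such a compromise need not exist for $\delta_\Sigma^{\rm sharp}$. It would be useful to characterize the models for which it does.

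## A Appendices

### A.1 Summary of properties used in proofs

**Fact A.1 (Escape through a mesh [15]).** Let $g$ be a standard Gaussian vector. If a closed subset $\Omega$ of the unit sphere has Gaussian width $W=\mathbb E\sup_{z\in\Omega}\langle g,z\rangle$, then $\ker G_m$ misses $\Omega$ with probability at least $1/2$ for $m\ge C(1+W^2)$.

**Fact A.2 ([16, Lemma 1.1]).** If $\|v\|_\infty\le\alpha$ and $\|v\|_1\le k\alpha$, then $v$ is a convex combination of $k$-sparse vectors $u$ with $\|u\|_\infty\le\alpha$ and $\|u\|_1=\|v\|_1$.

**Fact A.3 (Classical distributions).** Let $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$ be independent and standard Gaussian.

1. If $N\ge m+2$, then $\mathbb E\|A^\dagger b\|_2^2=m/(N-m-1)$, where $A^\dagger$ is the pseudo-inverse.
2. If $N=m$, each entry of $A^{-1}b$ is standard Cauchy.
3. Each entry of a uniform point of the unit $\ell^1$-ball of $\mathbb R^d$ has second moment $2/((d+1)(d+2))$.

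For sparsity in levels, let $T$ index the $k_i$ largest entries of $z$, in modulus, in each level. By the triangle inequality,

$$z\in\mathcal T_{\|\cdot\|_w}(\Sigma)\quad\Longrightarrow\quad\|z_{T^c}\|_w\le\|z_T\|_w.\tag{4}$$

By Cauchy–Schwarz, $\|z_T\|_{w^\nu}\le\|z_T\|_2$.

### A.2 Proofs for Section 2

*Proof of Lemma 2.2.* Let $\mathcal G$ be the group of signed permutations that preserve each level, and set $\bar R(y)=\max_{Q\in\mathcal G}R(Qy)$. This function is convex, coercive and $\mathcal G$-invariant.

Fix $S$ with $k_i$ indices in level $i$. The restriction of $\bar R$ to $\mathbb R^S$ is differentiable almost everywhere. Choose a point of differentiability $\bar x$ with positive entries on $S$ and with $\bar R(\bar x)>\bar R(0)$. By convexity, the gradient $g\in\mathbb R^S$ at this point is nonzero.

Every $\xi\in\partial\bar R(\bar x)$ satisfies $\xi_S=g$. Let $j\in S_i$, and let $l\notin S$ be in the same level. The two vectors $\bar x-\bar x(j)e_j\pm\bar x(j)e_l$ lie in the orbit of $\bar x$. The subgradient inequality at these vectors gives $|\xi(l)|\le g(j)$. The directional derivative therefore satisfies

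$$\bar R'(\bar x;z)=\max_{\xi\in\partial\bar R(\bar x)}\langle\xi,z\rangle\le\langle g,z\rangle+\sum_i\Big(\min_{j\in S_i}g(j)\Big)\|(z_{S^c})_i\|_1 .$$

This proves (2) for $\bar R$ at $\bar x$, with $\gamma=-g/\|g\|_2$.

Finally, choose $Q\in\mathcal G$ with $R(Q\bar x)=\bar R(\bar x)$. Since $R\circ Q\le\bar R$, we have $\mathcal T_R(Q\bar x)\supseteq Q\,\mathcal T_{\bar R}(\bar x)$. Transporting $S$ and $\gamma$ by $Q$ gives the claim. ∎

*Proof of Lemma 2.3.* Put $\mu=\min(k_i/\nu_i,n_i-k_i)$. The first claim follows from the bound $p_m^{NU}(R)\ge1-3m/\mu$. To prove it, we may assume $3m\le\mu$.

Choose $2m+1$ indices of level $i$ outside $S$, and let $A$ be the corresponding submatrix of $G_m$. It is independent of $G_m\gamma$. Place $y=-A^\dagger G_m\gamma$ on these indices. Then $\gamma+y\in\ker G_m$, and $\mathbb E\|y\|_2^2=1$ by Fact A.3. Consequently

$$\mathbb E\|y\|_{w^\nu}^2\le(2m+1)\nu_i/k_i\le3m/\mu .$$

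By (2), $\gamma+y\in\mathcal T_R(x)$ whenever $\|y\|_{w^\nu}<1$. Markov's inequality gives the bound.

For the second claim, (4) shows that unit vectors of $\mathcal T_{R_\nu}(\Sigma)$ satisfy $\|z\|_{w^\nu}\le2$. Thus $\|z\|_1\le2\max_i\sqrt{k_i/\nu_i}$. The squared Gaussian width of these vectors is at most $8\max_i(k_i/\nu_i)\log(2n)$, and Fact A.1 applies. ∎

### A.3 Proofs for Section 3

**Lemma A.4.** *If $\nu$ is a probability vector with positive entries, then $D_\Sigma(R_\nu)\le1/\min_i\nu_i$. In particular, $D_\Sigma(R^\star)\le L$. Under the assumptions of case 2 of Theorem 3.1, $B_\Sigma(R^\star)\le r/2$.*

*Proof.* Let $z\in\mathcal T_{R_\nu}(\Sigma)$. Put

$$a_i=\|(z_T)_i\|_2,\qquad t_i=\|(z_{T^c})_i\|_1/\sqrt{k_i},\qquad s=\|z_T\|_2/\min_i\sqrt{\nu_i}.$$

We have $a_i\le s$, and (4) gives $\sum_it_i\le s$. Apply Fact A.2 with $\alpha=s/\sqrt{k_i}$. It shows that $(z_{T^c})_i$ is a convex combination of $k_i$-sparse vectors of squared norm at most $st_i$. Taking products over the levels, $z_{T^c}$ is a convex combination of elements of $\Sigma$ of squared norm at most $s^2$. Hence $\|z_{T^c}\|_\Sigma\le s$, which is the first claim.

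Now let $z\in\mathcal T_{R^\star}(\Sigma)$. Split level $i$ into its $k_i$ largest entries, the next $k_i$ entries, and the rest. Write the $\ell^1$-norms of the three parts as $\sqrt{k_i}(\beta_i+d_i)$, $\sqrt{k_i}\beta_i$ and $\sqrt{k_i}t_i$, where $d_i\ge0$. By (4), $\sum_it_i\le\sum_id_i$. The third part has squared Euclidean norm at most $\beta_it_i$.

Relabel the levels so that $\beta_1$ is the largest $\beta_i$, and put $h=(\sum_{i\ge2}d_i^2)^{1/2}$. Since $\sqrt{L-1}=\sqrt2\,r$ and $r\ge1$,

$$\|z-P_{\Sigma-\Sigma}(z)\|_2^2\le\beta_1\big(d_1+\sqrt2\,rh\big)\le\frac r2\big(2\beta_1d_1+2\beta_1^2+h^2\big).$$

The last bracket is at most $\sum_i\big((\beta_i+d_i)^2+\beta_i^2\big)\le\|P_{\Sigma-\Sigma}(z)\|_2^2$. ∎

### A.4 Proofs for Section 4

Let $K\le m<n$. Put $N_i=n_i-k_i$, $N=n-K$ and $d=m-K+1$, so that $1\le d\le N$. We split $\mathbb R^N$ into levels of sizes $N_i$, and write $w(j)$ for the weight of coordinate $j$. For independent standard Gaussian $A\in\mathbb R^{d\times N}$ and $b\in\mathbb R^d$, define

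$$q(w)=\mathbb P\big(\exists y:\ Ay=b,\ \|y\|_w<1\big).$$

This quantity is positive and non-increasing in each weight.

**Lemma A.5.** *If $\nu$ is a profile of $R\in\mathcal C$, then $p_m^{NU}(R)\ge q(w^\nu)$. If $\nu$ is a probability vector with positive entries, then $p^{NU}_m(R_\nu)\le q(w^\nu)$ and $p^U_m(R_\nu)\le(2n)^Kq(w^\nu)$.*

*Proof.* With $S,\gamma$ as in (2), write $z=t\gamma+v+y$, where $v\in\mathbb R^S\cap\gamma^\perp$ and $y=z_{S^c}$. The condition $\|y\|_{w^\nu}<t$ leaves $v$ free. Project the equation $G_mz=0$ on the orthogonal complement of $G_m(\mathbb R^S\cap\gamma^\perp)$, which has dimension $d$. It becomes $Ay=tb$, with $A,b$ as above. So the kernel meets this cone with probability $q(w^\nu)$, which gives the first claim.

The probability of a nontrivial intersection with the closed cone $\{\|y\|_{w^\nu}\le t\}$ is the same when all weights are positive. Indeed, $G_m$ is almost surely injective on $\mathbb R^S$, and $b$ almost surely avoids the boundary of the convex set $A\{\|y\|_{w^\nu}\le1\}$. Each descent cone of $R_\nu$ on $\Sigma$ lies, up to sign, in such a closed cone with $\gamma(j)=\pm w^\nu(j)$ on $S$. There are at most $(2n)^K$ choices of $S$ and of signs. ∎

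In particular, $\inf_{\mathcal C}p_m^{NU}\ge q(1,\dots,1)>0$, so the regrets are well defined.

**Lemma A.6 (Law of the weighted $\ell^1$ solution).** *Let $w$ be positive. Almost surely, the problem $\min\{\|y\|_w:Ay=b\}$ has a unique solution $Y$, with exactly $d$ nonzero entries. For $|F|=d$, the law of $Y$ on $\mathbb R^F$ has density*

$$f_F(y)=\kappa_d\,(1+\|y\|_2^2)^{-(d+1)/2}\,\Lambda_F\big(W_F+\|y\|_w^2\big).$$

*Here $\kappa_d>0$ depends only on $d$, and*

$$W_F=\sum_{j\in F}w(j)^2,\qquad\Lambda_F(t)=\mathbb E\,e^{-tZ_F^2/2},\qquad Z_F=\max_{j\notin F}\frac{|g_j|}{w(j)},$$

*with independent standard Gaussian $g_j$. If $d=N$, we set $Z_F=0$.*

*Proof.* Almost surely, any $d$ columns of $(A,b)$ are linearly independent, so a basic optimal solution has $d$ nonzero entries. Let $y$ be feasible with support $F$, and put $v=(w(j)\operatorname{sign}y(j))_{j\in F}$. Then $y$ is optimal exactly when

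$$|\langle A_j,A_F^{-T}v\rangle|\le w(j)\quad\text{for all }j\notin F.$$

Almost surely, equality occurs for no choice of $F$, $j$ and signs. This gives uniqueness.

Conditionally on $A_F$, the inner products above are independent Gaussians of standard deviation $\|A_F^{-T}v\|_2$. The change of variables $b=A_Fy$ gives

$$f_F(y)=(2\pi)^{-d/2}\,\mathbb E\Big[|\det A_F|\,e^{-\|A_Fy\|_2^2/2}\,\mathbf 1\{Z_F\|A_F^{-T}v\|_2\le1\}\Big],$$

with $Z_F$ independent of $A_F$.

Let $Q=I+yy^T$. The exponential factor changes the covariance of each row of $A_F$ to $Q^{-1}$, at the price of a total factor $(\det Q)^{-d/2}$. Substituting $A_F=HQ^{-1/2}$, with $H$ standard Gaussian, we get

$$f_F(y)=(2\pi)^{-d/2}(\det Q)^{-(d+1)/2}\,\mathbb E\Big[|\det H|\,\mathbf 1\{Z_F\|H^{-T}Q^{1/2}v\|_2\le1\}\Big].$$

We have $\det Q=1+\|y\|_2^2$ and $s^2:=\|Q^{1/2}v\|_2^2=W_F+\|y\|_w^2$. By rotation invariance, we may replace $Q^{1/2}v$ by $se_1$.

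Let $h$ be the distance from the first column of $H$ to the span of the others. It is the modulus of a standard Gaussian and is independent of those other columns. Moreover, $\|H^{-T}e_1\|_2=1/h$, and $|\det H|/h$ depends only on the other columns. The identity $\mathbb E[h\mathbf 1\{h\ge u\}]=e^{-u^2/2}\,\mathbb Eh$, used with $u=sZ_F$, gives the formula. ∎

We write $B_w^F=\{y\in\mathbb R^F:\|y\|_w<1\}$. By Fact A.3 and Jensen's inequality,

$$\int_{B_w^F}(1+\|y\|_2^2)^{-(d+1)/2}\,dy\ \ge\ \operatorname{vol}(B^F_w)\,\exp\Big(-\frac1{d+2}\sum_{j\in F}w(j)^{-2}\Big).\tag{5}$$

*Proof of Proposition 4.1.* Here $d=N$, so $F$ is the full index set and $\Lambda_F=1$. The norm in the statement is a multiple of $R_{\nu^*}$, where $\nu_i^*=N_i/N$. Write $w^*=w^{\nu^*}$.

Let $\nu$ be a profile of some $R\in\mathcal C$. Put $\bar\nu_i=\max(\nu_i,\nu_i^*/e)$ and $\bar w_i=\sqrt{\bar\nu_i/k_i}$. Since $\log\max(u,1/e)\le u-1$ for $u\ge0$,

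$$\sum_iN_i\log(\bar\nu_i/\nu^*_i)\le N\sum_i(\nu_i-\nu_i^*)=0 .$$

Thus $\operatorname{vol}(B^F_{\bar w})\ge\operatorname{vol}(B^F_{w^*})$. Also $\sum_j\bar w(j)^{-2}\le eNK$. Lemmas A.5 and A.6 and inequality (5) give

$$p_{n-1}^{NU}(R)\ge q(\bar w)\ge e^{-eK}\kappa_N\operatorname{vol}(B^F_{w^*})\ge e^{-eK}q(w^*).$$

The upper bounds of Lemma A.5 finish the proof. ∎

*Proof of Theorem 4.2.* The assumptions give $d\ge m/2$, $\sqrt{km}/4\le N_1\le\sqrt{km}$, and $a:=N_1/d\in[1/n,1/2]$. Let $\nu$ be a profile of $R$. We will show that, if $\nu_1\ge40a$, then

$$p_m^{NU}(R)\ \ge\ e^{\nu_1d/16}\,(2n)^{-16k}\ p^U_m\big(R_{(a,1-a)}\big).\tag{6}$$

Since $k\log n\le\sqrt{km}$, it follows that

$$\nu_1\le C\big(\Delta^\bullet_m(R)+\sqrt{km}\big)/m .$$

This bound also holds if $\nu_1<40a$. Lemma 2.3, applied to the first level, then gives (3).

To prove (6), consider the weights $w,w'$ with

$$(w_1^2,w_2^2)=\tfrac1k(a,\ 1-a),\qquad({w'_1}^2,{w'_2}^2)=\tfrac1k(\nu_1,\ 1-\nu_1/2).$$

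As $w'\ge w^\nu$, we have $p_m^{NU}(R)\ge q(w')$. Let $Y$ and $f_F$ be associated with $w$ by Lemma A.6. The vector $Y$ is feasible, and $f_F\le f_F(0)$. Therefore

$$q(w')\ge\sum_{|F|=d}\int_{B^F_{w'}}f_F,\qquad q(w)\le\sum_{|F|=d}f_F(0)\operatorname{vol}(B_w^F).\tag{7}$$

We compare the sums term by term. Each $F$ has at most $N_1$ indices in the first level and at least $d/2$ in the second.

**Step 1: volumes.** Put $u=\nu_1/a\ge40$. Then

$$\log\frac{\operatorname{vol}(B^F_{w'})}{\operatorname{vol}(B^F_w)}\ge-\frac{N_1}2\log u+\frac d4\log\frac{1-a}{1-\nu_1/2}\ge N_1\Big(\frac u8-\frac14-\frac{\log u}2\Big)\ge\frac{N_1u}{16}=\frac{\nu_1d}{16}.$$

**Step 2: the factor $\Lambda_F$.** Let $\zeta=\sqrt{4k\log(2n)}$. In the second level, $\mathbb P(|g_j|>\zeta w_2)\le1/(2n)$. In the first level, $\zeta w_1\ge2/\sqrt n$, so $\mathbb P(|g_j|\le\zeta w_1)\ge1/n$. Hence $\mathbb P(Z_F\le\zeta)\ge n^{-N_1}/2\ge n^{-d}$, and

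$$\Lambda_F(W_F)\ge n^{-d}(2n)^{-2kW_F}.$$

On $B^F_{w'}$ we have $\|y\|_w^2\le2$. Jensen's inequality and $W_F\ge d/(4k)$ give

$$\Lambda_F(W_F+\|y\|_w^2)\ge\Lambda_F(W_F)^{1+2/W_F}\ge(2n)^{-12k}\Lambda_F(W_F).$$

**Step 3: conclusion.** We have $\sum_{j\in F}w'(j)^{-2}\le N_1k/\nu_1+2kd\le3kd$. By (5) and Step 2,

$$\int_{B^F_{w'}}f_F\ge e^{-3k}(2n)^{-12k}f_F(0)\operatorname{vol}(B^F_{w'}).$$

With Step 1 and (7), this yields $q(w')\ge e^{\nu_1d/16}(2n)^{-14k}q(w)$. Lemma A.5 with $K=2k$ gives (6). ∎

*Proof of Proposition 4.3.* Dilating a subset of $\mathbb R^d$ by $\lambda\ge1$ multiplies its standard Gaussian measure by at most $\lambda^d$. Hence $q(w/\lambda)\le\lambda^dq(w)$.

Put $\eta=t/m$. For a probability vector $\nu$, let $\nu'_i=(1-\eta)\nu_i+\eta k_i/K$. Then

$$q(w^{\nu'})\le(1-\eta)^{-d/2}q(w^\nu),\qquad (1-\eta)^{-d/2}<e^t.$$

By Lemma A.5, $0<\inf_\nu q(w^\nu)\le\inf_{\mathcal C}p^{NU}_m$. Choosing $\nu$ close enough to optimal gives $q(w^{\nu'})\le e^t\inf_{\mathcal C}p_m^{NU}$. Lemma A.5 then bounds both regrets of $R_{\nu'}$. Lemma 2.3 bounds its cost, since $k_i/\nu_i'\le K/\eta$. ∎

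### A.5 Proofs for Section 5

As in the reduction to atomic norms in [1, Section 2.5], we work with a single level set. For $R\in\mathcal C$, let $\rho$ be the gauge of $\{R\le R(0)+1\}$. It is finite, sublinear, and positive away from zero. For $x\in\Sigma\setminus\{0\}$, the point $x/\rho(x)$ lies in $\Sigma$, and

$$\mathcal T_R\big(x/\rho(x)\big)\ \text{ contains the convex cone generated by }\ \{y-x:\ \rho(y)\le\rho(x)\}.\tag{8}$$

The atomic norm of a finite symmetric spanning set is the gauge of its convex hull.

**Lemma A.7 (Thin and wide cones).** *Let $\mathcal T$ be a measurable cone, let $E$ be a subspace of dimension $m<n$, and put $P=\mathbb P(\ker G_m\cap\mathcal T\ne\{0\})$.*

1. *If $\operatorname{dist}(z,E)\le\theta\|z\|_2$ on $\mathcal T$, then $P\le C_n\theta$.*
2. *If $\mathcal T$ contains the convex cone generated by $m+1$ vectors of norm at most $2n$ that span a parallelotope of volume $V$, then $P\ge c_nV$.*
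3. *If $e\perp E$ is a unit vector and $\mathcal T\supseteq\{y-e:y\in E,\ \|y\|_2\le\Lambda\}$, then $P\ge1-C_n/\Lambda$.*

*Proof.* Let $G_E$ and $G_{E^\perp}$ be the restrictions of $G_m$, written in orthonormal bases. By Fact A.3, the entries of $G_E^{-1}G_{E^\perp}$ are standard Cauchy. Thus $\mathbb P(\|G_E^{-1}G_{E^\perp}\|\ge u)\le C_n/u$.

In case 1, we may assume $\theta\le1/2$. A nontrivial intersection then forces this operator norm to be at least $1/(2\theta)$. In case 3, take $y=G_E^{-1}G_me$.

In case 2, we may assume $V>0$. The kernel meets the span of the vectors in a uniformly distributed line. Within the ball of radius $2n$ of that span, the cone contains a simplex of volume $V/(m+1)!$. ∎

#### A.5.1 Proof of Theorem 5.1

Let $e_0,\dots,e_{n-1}$ be an orthonormal basis, and put $E_l=\operatorname{span}(e_1,\dots,e_l)$. Take $\sigma>0$ small, depending on $n$ and $\varepsilon$. Put $\sigma_2=\sigma$, $\sigma_{l+1}=\sigma_l^8$ and $\tau=\sigma_n$. For $1\le i,j\le n-1$, define

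$$u_i=e_1+(i-1)\sigma e_2+\sigma_ie_i,\qquad v_j=(j-1)e_2+\sigma_{j-1}e_j,\qquad a_{ij}=u_i+\tau v_j .$$

The last term of $u_i$ is omitted for $i\le2$, and that of $v_j$ for $j\le2$. In particular, $a_{i1}=u_i$. Let $\Sigma$ be the union of the lines spanned by $e_0$ and by the $a_{ij}$.

The $e_2$-coordinate of $a_{ij}$ is $s_{ij}=(i-1)\sigma+(j-1)\tau$. For $2\le m\le n-1$,

$$\operatorname{dist}(a_{ij},E_{m-1})\le C_n\sigma_m,\qquad\operatorname{dist}(a_{ij}-a_{i'j'},E_m)\le C_n\sigma_m|s_{ij}-s_{i'j'}|.\tag{9}$$

The first bound is immediate. For the second, there are two cases.

- If $i=i'$ and $j\ne j'$, the distance is at most $2\tau\sigma_m$, and the $e_2$-coordinates differ by at least $\tau$.
- If $i\ne i'$, the distance is at most $4\sigma_{m+1}\le4\sigma\sigma_m$, and the $e_2$-coordinates differ by at least $\sigma/2$.

**Step 1: for $2\le m\le n-1$, some norm has $p_m^U\le C_n\sqrt{\sigma_m}$.** Let $h(s)=1+\sum_{i,j}|s-s_{ij}|$. For small $\sigma$, we have $1\le h(s_{ij})\le2$. Put $b_{ij}=a_{ij}/h(s_{ij})$ and $t=\sigma_m^{-1/2}$. Consider the atomic norm of $\{\pm b_{ij}\}\cup\{\pm e_0/t\}$.

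Fix an atom $b=b_{ij}$ and write $s=s_{ij}$. Since $h(\cdot)-|\cdot-s|$ is convex, there is an affine function $\ell$, of slope at most $n^2$ in modulus, such that

$$\ell(s)=h(s),\qquad h(s')\ge\ell(s')+|s'-s|\ \text{ for all }s'.$$

For small $\sigma$, it is positive at every $s_{i'j'}$. Let $\phi$ be the linear form in the $e_1$- and $e_2$-coordinates with $\phi(e_1+s'e_2)=\ell(s')$. Then $\phi(b)=1$ and $\|\phi\|\le C_n$.

Consider the differences $g=b'-b$ between an atom $b'$ and $b$.

- If $b'=b_{i'j'}$, then $-\phi(g)\ge|s_{i'j'}-s|/2$. By (9) and the Lipschitz bound on $h$, $\operatorname{dist}(g,E_m)\le C_n\sigma_m|s_{i'j'}-s|$.
- For the other atoms, $-\phi(g)\ge1$ and $\operatorname{dist}(g,E_m)\le C_n\sigma_m+1/t$.

So $b$ has atomic norm one, and its descent cone is generated, up to sign, by these differences. Every vector $z$ of this cone satisfies

$$\operatorname{dist}(z,E_m)\le C_n\sqrt{\sigma_m}\,|\phi(z)|\le C_n\sqrt{\sigma_m}\,\|z\|_2 .$$

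At the atom $e_0/t$, use $\phi=t\langle e_0,\cdot\rangle$. Each nonzero difference $g$ has $-\phi(g)\ge1$ and $\operatorname{dist}(g,\mathbb Re_0+E_{m-1})\le C_n\sigma_m$. Every vector $z$ of this cone is therefore within distance $C_nt\sigma_m\|z\|_2$ of an $m$-dimensional subspace. Lemma A.7(1) and a union bound over the lines prove the claim. The case $m=2$ gives property 1.

**Step 2: a lower bound at $m$ measurements.** Let $R\in\mathcal C$ and $3\le m\le n-1$. Put

$$r=\max_{i,j,\pm}\rho(\pm a_{ij}),\qquad\lambda=\min\big(1,\ r/\rho(e_0)\big).$$

Let the maximum be reached at $x=\varsigma a_{ij}$, where $\varsigma=\pm1$. By (8), one descent cone of $R$ contains the convex cone generated by

$$\lambda e_0-x,\qquad-x,\qquad\varsigma(v_l-v_j)\quad(1\le l\le m).$$

The points $v_1,\dots,v_m$ form a simplex of $\operatorname{span}(e_2,\dots,e_m)$ with edge determinant $\sigma_2\cdots\sigma_{m-1}\ge\sigma_{m-1}^2$. The projection of $v_j$ on this space has a barycentric coordinate at least $1/m$. Discard the corresponding index $l$. The projections of the remaining $m-1$ differences have determinant at least $\sigma_{m-1}^2/m$ in modulus.

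Add the first two vectors and project on $\operatorname{span}(e_0,\dots,e_m)$. The resulting matrix is block triangular, with determinant at least $\lambda\sigma_{m-1}^2/m$ in modulus. Projection does not increase volumes, so Lemma A.7(2) gives

$$p_m^{NU}(R)\ge c_n\lambda\sigma_{m-1}^2.\tag{10}$$

**Step 3: failure at $m-1$ measurements.** We have $e_1=u_1$ and $\sigma e_2=u_2-u_1$. For $i\ge3$, we have $\sigma_ie_i=u_i-u_1-(i-1)(u_2-u_1)$. Hence

$$\rho(y)\le C_nr\|y\|_2/\sigma_l\qquad\text{for }y\in E_l,\ \ 2\le l\le n-1.\tag{11}$$

If $\lambda<1$, apply (11) with $l=m-1$, then (8) with $x=e_0$, and then Lemma A.7(3). This gives $1-p_{m-1}^{NU}(R)\le C_n\lambda/\sigma_{m-1}$. The same bound is trivial if $\lambda=1$. With (10),

$$1-p_{m-1}^{NU}(R)\le C_n\,p^{NU}_m(R)/\sigma_{m-1}^3 .$$

If either regret is at most $\log(1/\varepsilon)$, Step 1 gives $p_m^{NU}(R)\le C_n\sigma_{m-1}^4/\varepsilon$. The right side is then at most $C_n\sigma/\varepsilon$, which is below $\varepsilon$ for small $\sigma$.

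It remains to check that the infima are positive. If $\lambda=1$, use (10). If $\lambda<1$, then (11) with $l=n-1$ shows that a descent cone contains the fixed set $\{y-e_0:y\in E_{n-1},\ \|y\|_2\le c_n\sigma_{n-1}\}$. This set generates a cone with nonempty interior. ∎

#### A.5.2 Proof of Theorem 5.2

Put $d=n-3$, and let $e_0,\dots,e_d,f,f'$ be an orthonormal basis. We choose a large integer $J$, then a small $\kappa>0$, then a small $\tau\in(0,\kappa/J]$. Each choice depends on $n$, $\varepsilon$ and the previous choices. With $o_s=s\bmod2$, define

$$a_{is}=e_i+\tau(sf+\kappa o_sf'),\qquad1\le i\le d,\quad0\le s\le2J .$$

Let $\Sigma$ be the union of the lines spanned by $e_0$ and by the $a_{is}$.

The set $\Sigma-\Sigma$ is the union of the planes spanned by two of these lines. It contains the vectors $f\pm\kappa f'$. It also contains the *reference planes*

$$\operatorname{span}(e_i,e_j)\ \ (0\le i<j\le d),\qquad\operatorname{span}(e_i,f)\ \ (1\le i\le d).$$

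Every unit vector of $\Sigma-\Sigma$ is within distance $C\kappa$ of a unit vector of a reference plane. For two lines with the same index $i$, this follows from the basis $a_{is}$, $(a_{is'}-a_{is})/(\tau(s'-s))$. For the other pairs, it follows from $\|a_{is}-e_i\|_2\le3\kappa$.

**Step 1: a recovery criterion.** We use the two parameter pairs

$$(\mu,t)=(4^{-2J}/2,\ 1)\qquad\text{and}\qquad(\mu,t)=(1,\ 4^{2J+2}).$$

Let $R_{\mu,t}$ be the atomic norm with atoms $\pm e_0/t$ and $\pm b_{is}$, where $b_{is}=a_{is}/(1+\tau\mu4^s)$. The line through an atom is recovered if some linear form vanishing on $\ker M$ is maximized, among the atoms, only at that atom.

For $b_{is}$, it suffices to find such a form $\phi$ with

$$\phi(e_i)=1,\quad\phi(f)=2\mu4^s,\quad\kappa|\phi(f')|\le\tfrac12\mu4^s,\quad|\phi(e_0)|\le\tfrac t2,\quad|\phi(e_j)|\le\tfrac12\ \ (j\notin\{0,i\}).\tag{12}$$

Indeed, with implied constants depending only on $J$,

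$$\phi(b_{is'})=1+\tau\big[\mu(2\cdot4^ss'-4^{s'})+\kappa o_{s'}\phi(f')\big]+O(\tau^2).$$

The concave sequence $s'\mapsto2\cdot4^ss'-4^{s'}$ is maximal at $s$, with margin at least $4^s$. The bracket thus has margin at least $\mu/2$. On all other atoms, $\phi\le1/2+O(\tau)$. This proves the criterion for small $\tau$.

For $e_0/t$, it similarly suffices to have

$$\phi(e_0)=t,\qquad|\phi(e_j)|\le\tfrac12\ \ (j\ge1),\qquad|\phi(f)|\le2t,\qquad\kappa|\phi(f')|\le2t.\tag{13}$$

**Step 2: proof of property 1.** Use the first pair $(\mu,t)$, and take $\kappa\le\mu$. Let $M=G_m/\sqrt m$ with $m\ge C\log n$. By Bernstein's inequality and a union bound, $M^TM$ is entrywise within $1/100$ of the identity with probability at least $1/2$. We work on this event.

There are $\alpha,\beta\in[-2,2]$ such that $\phi=\langle M(\alpha e_i+\beta f),M\,\cdot\,\rangle$ satisfies the two equalities in (12). On the other basis vectors, $|\phi|\le1/25$, so (12) holds. A multiple of $\langle Me_0,M\,\cdot\,\rangle$ satisfies (13). Thus all of $\Sigma$ is recovered.

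Since $\|M\|\le\sqrt{2n}$, comparison with the reference planes also gives $\delta_\Sigma(M)\le1/50+C\kappa\sqrt n\le1/2$ for small $\kappa$.

**Step 3: a lower bound on the supremum.** Use the second pair $(\mu,t)$, and take $\kappa\le10^{-3}$. Let $M$ satisfy $\delta:=\delta_\Sigma(M)\le10^{-4}/n$.

The Gram matrices of $(Me_1,\dots,Me_d,Mf)$ and of $(Me_0,\dots,Me_d)$ are entrywise within $\delta$ of the identity. Their eigenvalues therefore lie in $[1/2,2]$. The parallelogram identity for $M(f\pm\kappa f')$ gives

$$\kappa^2\|Mf'\|_2^2\le(1+\delta)(1+\kappa^2)-(1-\delta)\le10^{-4}.$$

The first Gram matrix provides $\xi$, with $\|\xi\|_2\le4^{s+1}$, such that $\phi=\langle\xi,M\,\cdot\,\rangle$ satisfies $\phi(e_i)=1$, $\phi(f)=2\cdot4^s$ and $\phi(e_j)=0$ for $j\notin\{0,i\}$. The rest of (12) follows from Cauchy–Schwarz.

The second Gram matrix provides $\xi$, with $\|\xi\|_2\le\sqrt2\,t$, such that $\phi(e_0)=t$ and $\phi(e_j)=0$ for $j\ge1$. This form satisfies (13). Hence $\delta^{\rm sharp}_\Sigma(R_{\mu,t})\ge10^{-4}/n$.

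**Step 4: approximate maximizers are large on $e_0$.** By Step 3, a regularizer $R$ as in property 2 has $\delta^{\rm sharp}_\Sigma(R)\ge\delta_0:=10^{-4}\varepsilon/n$. By (8), if $\delta_\Sigma(M)<\delta_0$, then

$$x\in\Sigma,\ \ My=Mx\quad\Longrightarrow\quad\rho(y)\ge\rho(x).\tag{14}$$

Fix $i$ and a sign $\varsigma$, and put $r_s=\rho(\varsigma a_{is})$. Let $\eta=c\delta_0$ with $c$ small enough, and take $\kappa\le\eta$. We apply (14) to two kinds of operators.

First, fix $1\le s\le2J-1$. Let $M$ be the identity on $f'^\perp$, with

$$Mf'=(-1)^s\frac\eta\kappa(e_i+\tau sf).$$

A unit vector $u\in\Sigma-\Sigma$ has $|\langle u,f'\rangle|\le C\kappa$. Thus $\|Mu-u\|_2\le C\eta$, and $\delta_\Sigma(M)<\delta_0$. Moreover,

$$M\,\frac{a_{i,s-1}+a_{i,s+1}}2=\theta\,Ma_{is},$$

where $\theta=1+\tau\eta$ for even $s$ and $\theta=(1-\tau\eta)^{-1}$ for odd $s$. By (14) and sublinearity,

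$$r_{s-1}-2r_s+r_{s+1}\ge2\tau\eta\,r_s.\tag{15}$$

Second, let $M$ fix $e_1,\dots,e_d,f$, with $Mf'=0$ and $Me_0=\pm f$. It has norm $\sqrt2$ and is isometric on each reference plane. Thus $\delta_\Sigma(M)\le C\kappa<\delta_0$. If $|s-s'|=1$, one of the two signs gives $M(\varsigma a_{is})=M(\varsigma a_{is'}+\tau e_0)$. By (14),

$$|r_{s+1}-r_s|\le\tau\rho(e_0).\tag{16}$$

By (15), the sequence $r_s$ is convex. Hence $r_s\ge r_J$ for all $s\le J$ or for all $s\ge J$. Summing (15) over $1\le s\le2J-1$ and using (16), we obtain $2\tau\eta Jr_J\le2\tau\rho(e_0)$. Thus

$$\rho(\pm a_{iJ})\le\frac{\rho(e_0)}{\eta J}\qquad\text{for all }i .$$

The space $E=\operatorname{span}(a_{1J},\dots,a_{dJ})$ has dimension $n-3$ and is orthogonal to $e_0$. Each $y\in E$ equals $\sum_i\langle y,e_i\rangle a_{iJ}$. So $\rho(y)\le\rho(e_0)$ whenever $\|y\|_2\le\eta J/\sqrt n$. By (8) and Lemma A.7(3),

$$p^{NU}_{n-3}(R)\ge1-\frac{C_n}{\eta J}.$$

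Since $\eta$ depends only on $n$ and $\varepsilon$, the right side is at least $1-\varepsilon$ if $J$ was chosen large enough. ∎
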